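# Irreducible Sample Sets for Positive Semidefinite Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that nuclear norm minimization recovers an $n\times n$ matrix from a set of entries. We ask how many of these entries can be rejected without losing recovery. At rank one, all but $2n-1$ always can. At rank two, for even $n\ge6$, there are positive semidefinite matrices that are recovered from their $n^2-n$ off-diagonal entries and from no proper subset of them. This is within three entries of the worst possible. We also show that $cn^2$ entries can be needed for an incoherent matrix of bounded rank, even when the sample has a dual certificate with arbitrarily small normal component.

## 1 Introduction

A real $n\times n$ matrix of rank $r$ has $r(2n-r)$ degrees of freedom, so one hopes to reconstruct it from few entries. Given the entries of $M$ on a set $\Omega$, the standard method is to solve

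$$\text{minimize } \|X\|_*\quad\text{subject to } X_{ij}=M_{ij},\ (i,j)\in\Omega. \tag{1.1}$$

Candès and Recht [1] proved that this works for incoherent matrices and random $\Omega$ by constructing a dual certificate. Gross [2] and Recht [3] reduced the sample size to $O(rn\log^2n)$ at bounded coherence. Hariri [4] and Yan et al. [5] recently reached the optimal $O(rn\log n)$.

For positive semidefinite matrices, Narasimhan [6] proposed building the certificate by rejection sampling. Whoever builds a certificate knows $M$, and may therefore discard samples that do not help. In this report we ask how far rejection can go. Starting from any sample that works, and knowing $M$, how many entries might we be forced to keep?

**Definition 1.1.** (Irreducible set) A set $\Omega$ *recovers* $M$ if $M$ is the unique minimizer of (1.1). It is *irreducible* for $M$ if it recovers $M$ and no proper subset does. Let $m(n,r)$ be the largest size of an irreducible set for an $n\times n$ matrix of rank $r$.

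There are good reasons to expect $m(n,r)=O(rn)$. Generic local completability under a rank constraint is governed by a matroid whose bases have $r(2n-r)$ elements [7]. Minimally globally rigid graphs have linearly many edges [8]. Sums of positive semidefinite matrices can be sparsified while preserving linear constraints exactly [9, 10], and a certificate obeys only $r(2n-r)$ linear constraints.

Our first result shows that this expectation is correct only at rank one.

**Theorem 1.2.** *We have $m(n,1)=2n-1$. If $n\ge6$ is even and $2\le r<n/2$, then*

$$n^2-n\ \le\ m(n,r)\ \le\ n^2-n+r+\sqrt r. \tag{1.2}$$

*The lower bound is attained by the off-diagonal entries of a positive semidefinite matrix.*

These matrices are coherent, and their certificates have no slack. In contrast, [3] and [6] assume bounded coherence $\mu$ and ask for a certificate with $\|\mathcal P_{T^\perp}Y\|\le\frac12$, where $T$ is the tangent space at $M$. Our second result shows that the answer remains quadratic under both conditions.

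**Theorem 1.3.** *For every $0<\varepsilon<1$ there are $r$ and $c>0$ such that the following holds for all large $n$. There are a positive semidefinite $n\times n$ matrix $M=U\Sigma U^*$ of rank $r$ with $\mu(U)\le3$, and a symmetric set $\Omega$, such that*

**B0** *No nonzero matrix in $T$ vanishes on $\Omega$, and some $r(2n-r)$ entries of $\Omega$ determine $M$ among matrices of rank at most $r$.*

**B1** *Some $Y$ supported on $\Omega$ satisfies $\mathcal P_TY=UU^*$ and $\|\mathcal P_{T^\perp}Y\|\le\varepsilon$.*

*Thus $\Omega$ recovers $M$. However, every subset of $\Omega$ that recovers $M$ has at least $cn^2$ entries.*

We know of no earlier superlinear lower bound for this question at bounded rank. Quadratic lower bounds are known when one deterministic pattern must serve a whole class of matrices [11]. There are also lower bounds for sparse approximation of a prescribed matrix [12]. Here the subset may depend on $M$, and its certificate need not resemble the original one.

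For Theorem 1.2 we build a problem with exactly one certificate, adding two rows and columns at a time on smaller and smaller scales. For Theorem 1.3 we use low-rank constraints to force every certificate to correlate with many sparse convolution operators. A Riesz product shows that these correlations must be cancelled elsewhere, and a fourth moment bound shows that cancelling them takes $cn^2$ entries. No estimate from [6] is used.

## 2 Preliminaries

A star denotes the transpose, and $\langle X,Y\rangle=\operatorname{Tr}(X^*Y)$. The spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. A *contraction* is a matrix with $\|X\|\le1$. The letter $C$ denotes absolute constants.

For positive semidefinite $M$ with compact decomposition $U\Sigma U^*$, let $T=\{UA^*+BU^*\}$, so that

$$\mathcal P_{T^\perp}Z=(I-UU^*)Z(I-UU^*).$$

The coherence is $\mu(U)=\frac nr\max_i(UU^*)_{ii}$. For an invertible symmetric $H$, put $|H|=(H^2)^{1/2}$ and $\operatorname{sgn}H=H|H|^{-1}$.

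### 2.1 Useful Theorems

We use three classical results.

**Theorem 2.1** (Supply and demand [13]). *Give the vertices of a bipartite graph nonnegative weights, with equal totals on the two sides. Suppose that every set of left vertices weighs at most as much as its neighborhood. Then there are nonnegative edge weights whose sum at each vertex is that vertex's weight. They can be chosen supported on a forest.*

**Theorem 2.2** (Derivative of the sign [14, Ch. V]). *The map $\operatorname{sgn}$ is analytic on invertible symmetric matrices. If $H$ has eigenvalues $\lambda_a$ with orthonormal eigenvectors $\xi_a$, then for symmetric $\Delta$,*

$$\frac d{dt}\Big|_{t=0}\langle\Delta,\operatorname{sgn}(H+t\Delta)\rangle=4\sum_{\lambda_a>0>\lambda_b}\frac{(\xi_a^*\Delta\xi_b)^2}{\lambda_a-\lambda_b}.$$

*In particular, this vanishes only if $\Delta$ commutes with $\operatorname{sgn}H$.*

**Theorem 2.3** (van der Corput [15, Thm. 2.2]). *Let $g$ be a real $C^2$ function with $0<\lambda\le|g''|\le\alpha\lambda$ on an interval of length at most $L$, where $L\ge1$. Then the sum of $e^{2\pi ig(z)}$ over the integers in the interval has modulus at most $C(\alpha L\lambda^{1/2}+\lambda^{-1/2})$.*

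## 3 Setup

A *certificate* for $M$ on $\Omega$ is a contraction $Y$ supported on $\Omega$ with $\langle Y,M\rangle=\|M\|_*$. The following standard facts are proved in Appendix A.

**Theorem 3.1.**

*(a) $M$ minimizes (1.1) if and only if it has a certificate $Y$ on $\Omega$. In that case every minimizer $X$ satisfies $\langle Y,X\rangle=\|X\|_*$.*

*(b) Let $Y$ be a contraction with $\langle Y,X\rangle=\|X\|_*$, and let $X=U\Sigma V^*$ be a compact singular value decomposition. Then $YV=U$ and $Y^*U=V$. In particular, $Y^*X$ is symmetric positive semidefinite.*

*(c) Conditions **B0** and **B1** imply that $\Omega$ recovers $M$.*

By (a), every recovering subset of $\Omega$ contains the support of a certificate. To prove the lower bounds, we will show that all certificates on $\Omega$ have large support.

## 4 Rejecting Entries

We begin with the rank-one formula and the upper bound in Theorem 1.2. The flow argument below is a finite form of an interpolation theorem of Hopenwasser [16].

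**Theorem 4.1.** *Let $M=\sigma uv^*$, where $\sigma>0$ and $u,v$ are unit vectors with supports $R,J$. Every irreducible set for $M$ is a spanning tree of the complete bipartite graph on $R$ and $J$. Hence $m(n,1)=2n-1$.*

*Proof.* After changing signs of rows and columns, assume $u,v\ge0$. Let $\Omega$ recover $M$. The graph $\Omega\cap(R\times J)$ is connected, since otherwise negating the rows and columns of one component would give a second minimizer.

A certificate satisfies $Yv=u$. Hence $\|u_A\|\le\|v_{A'}\|$ for every $A\subseteq R$ with neighborhood $A'$. Theorem 2.1 gives weights $\pi_{ij}>0$ on a forest in this graph, with row sums $u_i^2$ and column sums $v_j^2$. Extend the forest to a spanning tree $\Omega'\subseteq\Omega$. It suffices to show that $\Omega'$ recovers $M$.

Set $Y'_{ij}=\pi_{ij}/(u_iv_j)$ on the forest and zero elsewhere. Then

$$x^*Y'y\le\frac12\sum\pi_{ij}\Big(\frac{x_i^2}{u_i^2}+\frac{y_j^2}{v_j^2}\Big)\le\frac{\|x\|^2+\|y\|^2}2.$$

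Equality requires that $x,y$ be supported on $R,J$ and that $x_i/u_i=y_j/v_j$ on the forest. Since $Y'v=u$, the matrix $Y'$ is a certificate.

By Theorem 3.1, each singular pair of a minimizer $X$ gives equality. So $X$ is supported on $R\times J$, and $X_{ij}=u_iv_j\langle a_i,b_j\rangle$ for vectors with $a_i=b_j$ on the forest. On $\Omega'$ we have $\langle a_i,b_j\rangle=\sigma$. Every vertex meets an edge of the forest, so all these vectors have squared length $\sigma$. Therefore $a_i=b_j$ on every edge of the tree, and $X=M$. □

**Theorem 4.2.** *For all $n$ and $r$, we have $m(n,r)\le n^2-n+r+\sqrt r$.*

*Proof.* Suppose that a larger set $\Omega$ recovers $M$, with certificate $Y$. The sets $R$ of fully observed rows and $J$ of fully observed columns each have more than $r+\sqrt r$ elements.

Let $P$ be the block diagonal orthogonal projection that is the identity outside $R$ and projects $\mathbb R^R$ onto the column space of the submatrix of $M$ with rows $R$. Define $P'$ in the same way from $J$ and $M^*$. Put $\tilde Y=PYP'$, $a_i=(I-P)e_i$ and $b_j=(I-P')e_j$.

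The $R\times J$ block of $\tilde Y$ is a contraction of rank at most $r$, so

$$\sum_{R\times J}\tilde Y_{ij}^2\le r<(|R|-r)(|J|-r)\le\sum_{R\times J}\|a_i\|^2\|b_j\|^2 .$$

Choose $(i,j)\in R\times J$ with $|\tilde Y_{ij}|<\|a_i\|\|b_j\|$, and reject it.

A feasible matrix now has the form $X=M+Z+te_ie_j^*$, where $Z$ vanishes on $\Omega$. Note that $P(M+Z)P'=M+Z$. Pairing $X$ with the contractions $\tilde Y\pm a_ib_j^*/(\|a_i\|\|b_j\|)$ gives

$$\|X\|_*\ge\|M\|_*+|t|\big(\|a_i\|\|b_j\|-|\tilde Y_{ij}|\big).$$

A minimizer therefore has $t=0$, and then $Z=0$ because $\Omega$ recovers $M$. So $\Omega$ is not irreducible. □

## 5 Constructing a Unique Dual Certificate

Our certificate will be a symmetric orthogonal matrix whose zeros are exactly its diagonal entries. Such matrices are known to exist [17]. We need one that is also the sign of a diagonal matrix plus a positive semidefinite matrix of rank two.

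For $F\in\mathbb R^{n\times2}$ and an invertible symmetric $H$, write

$$D=H-FF^*,\qquad Y=\operatorname{sgn}H,\qquad \Pi_\pm=\tfrac12(I\pm Y),\qquad N=I_2-F^*H^{-1}F.$$

We will use the identities

$$\det D=\det H\cdot\det N,\qquad DH^{-1}F=FN. \tag{5.1}$$

Call the pair $(F,H)$ *admissible* if

1. $D$ is diagonal and $Y$ has zero diagonal;
2. the graph of nonzero entries of $Y$ is connected;
3. $F$ has no zero row, and both $\Pi_+F$ and $\Pi_-F$ have rank two;
4. $\det N<0$.

For $n=4$, let $F$ have rows $(2,0),(0,1),(1,1),(1,-1)$, and let $H$ be $FF^*$ with each diagonal entry replaced by $5/4$. The eigenvalues of $H$ are $\frac54\pm\sqrt2$ and $\frac54\pm2\sqrt2$, and

$$Y=\begin{pmatrix}0&O\\O&0\end{pmatrix},\qquad O=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

The top block of $2\Pi_\pm F$ is $\operatorname{diag}(2,1)\pm\sqrt2I$, which is invertible. Also $\det H>0$ and $D=\frac14\operatorname{diag}(-11,1,-3,-3)$, so $\det N<0$. This pair is admissible.

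The next theorem, proved in Section 6, lets us enlarge it.

**Theorem 5.1.** *Given an admissible pair of size $n$ with sign matrix $Y$, there is one of size $n+2$ whose sign matrix is nonzero wherever $Y$ is, and at every off-diagonal position in the last two rows and columns.*

*Proof of the lower bound in Theorem 1.2.* Apply Theorem 5.1 once to reach $n=6$. Suppose that $Y_{ij}=0$ for distinct $i,j\le4$. Then $Ye_i$ and $Ye_j$ are orthonormal and supported on the remaining four indices. Since $Y^2=I$, the principal submatrix on those four indices annihilates both vectors, so it has rank at most two. But for some $l\le4$ it contains the $3\times3$ principal minor $2Y_{l5}Y_{l6}Y_{56}\ne0$, a contradiction.

By induction, for every even $n\ge6$ there is an admissible pair in which the support of $Y$ is the set $\Omega$ of all off-diagonal positions. Both $\Pi_\pm$ have rank $n/2$, because $\operatorname{Tr}Y=0$. Put $F_\pm=\Pi_\pm F$. Let $M$ be any positive semidefinite matrix of rank $r$ with

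$$\operatorname{range}F_+\subseteq\operatorname{range}M\subseteq\operatorname{range}\Pi_+.$$

Then $YM=M$, so $Y$ is a certificate on $\Omega$.

First we show that $\Omega$ recovers $M$. Any minimizer is $M+\Delta$ with $\Delta$ diagonal. By Theorem 3.1, $M+Y\Delta$ is symmetric positive semidefinite. Symmetry means that $\Delta$ commutes with $Y$, so $\Delta=tI$. As $r<n/2$, the kernel of $M$ contains eigenvectors of $Y$ of both signs. Thus $M+tY\succeq0$ forces $t=0$.

Now let $Y'$ be any certificate on $\Omega$, symmetric or not. Both $Y'$ and its transpose fix the columns of $F_+$, and $F_-^*F_+=0$. Since $Y$ and $Y'$ have zero diagonal,

$$\langle Y',H\rangle=\langle Y',FF^*\rangle=\|F_+\|_F^2+\langle Y',F_-F_-^*\rangle\ge\|F_+\|_F^2-\|F_-\|_F^2=\langle Y,H\rangle=\|H\|_*.$$

Because $H$ is invertible, Theorem 3.1(b) gives $Y'=Y$. Hence no proper subset of $\Omega$ supports a certificate. □

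## 6 Proof of Theorem 5.1

*Proof.* First we choose the two new rows of $F$. For $g_+,g_-\in\mathbb R^2$, put

$$w_\pm=|H|^{-1}\Pi_\pm Fg_\pm,\qquad \nu_\pm=g_\pm^*Ng_\pm.$$

By condition 3, the equations $\|w_+\|=\|w_-\|=1$ define a product of two ellipses. Since $N$ is indefinite, the conditions

$$\nu_+<0<\nu_-,\qquad g_+^*Ng_-\ne0 \tag{6.1}$$

define a nonempty open subset of this product.

For each $i$, the analytic function $w_{+,i}^2-w_{-,i}^2$ is not identically zero on the product. Otherwise both terms would be constant, and hence zero, as a linear form vanishes somewhere on a centered ellipse. Then row $i$ of $H^{-1}F$ would vanish, and by (5.1) so would row $i$ of $F$.

We can therefore satisfy (6.1) while ensuring that

$$w=w_++w_-\quad\text{and}\quad Yw=w_+-w_-$$

have no zero entries. Let $f$ be the matrix with rows $f_1=(g_-+g_+)/2$ and $f_2=(g_--g_+)/2$. Both are nonzero by (6.1).

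Next we define the enlarged pair. It depends on small scalars $\lambda,s$ and a small diagonal $n\times n$ matrix $\Delta$:

$$F'=\begin{pmatrix}F\\\lambda f\end{pmatrix},\qquad H'=\begin{pmatrix}H+\Delta&\lambda Ff^*\\\lambda fF^*&\lambda^2(ff^*+E)\end{pmatrix}.$$

The diagonal matrix $E=E(\Delta,s)$ is chosen so that the Schur complement of $H+\Delta$ is $\lambda^2S$, where

$$S=E+f\big(I-F^*(H+\Delta)^{-1}F\big)f^*=\begin{pmatrix}\tau+s&b\\b&\tau-s\end{pmatrix},\qquad\tau=\frac{\nu_-+\nu_+}4.$$

Here $b=b(\Delta)$ is analytic, and $b(0)=(\nu_--\nu_+)/4>|\tau|$. So for small $(\Delta,s)$ the matrix $S$ is indefinite, with

$$B:=\operatorname{sgn}S=\frac1{\sqrt{s^2+b^2}}\begin{pmatrix}s&b\\b&-s\end{pmatrix}.$$

The matrix $H'-F'F'^*$ is always diagonal. We must choose $\Delta$ and $s$ so that $Y'=\operatorname{sgn}H'$ has zero diagonal.

We now expand $Y'$ near $\lambda=0$. The spectral subspace of the two small eigenvalues of $H'$ is analytic in $(\lambda,\Delta,s)$. It is the range of $\binom{-\lambda X}{I}$ for an analytic matrix $X$, and its invariance gives $X=(H+\Delta)^{-1}Ff^*$ at $\lambda=0$. In the orthonormal basis $\binom{-\lambda X}{I}(I+\lambda^2X^*X)^{-1/2}$, the restriction of $H'$ is $\lambda^2$ times an analytic matrix equal to $S$ at $\lambda=0$. The other eigenvalues stay away from zero. Hence $Y'$ extends analytically to $\lambda=0$, with value $\operatorname{sgn}(H+\Delta)\oplus B$.

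Write $Y'_{[12]}$ and $Y'_{[22]}$ for the upper right and lower right blocks. The upper right block of $Y'H'=H'Y'$ gives

$$Y'_{[12]}=\lambda W+O(\lambda^2),\qquad W=\operatorname{sgn}(H+\Delta)X-XB, \tag{6.2}$$

where $X$ is evaluated at $\lambda=0$. From $Y'^2=I$ we get

$$Y'_{[22]}=\operatorname{sgn}(Y'_{[22]})\big(I-Y_{[12]}'^*Y'_{[12]}\big)^{1/2}.$$

The first factor is traceless and equals $B+O(\lambda)$. Thus $\gamma=\lambda^{-2}\operatorname{Tr}Y'_{[22]}$ is analytic, and equals $-\frac12\operatorname{Tr}(BW^*W)$ at $\lambda=0$. At $(\lambda,\Delta,s)=0$ the columns of $W$ are $w$ and $-Yw$, so

$$\gamma=w^*Yw=\|w_+\|^2-\|w_-\|^2=0. \tag{6.3}$$

Consider the following $n+1$ equations in the $n+1$ unknowns $(\Delta,s)$:

$$Y'_{11}=\dots=Y'_{nn},\qquad Y'_{n+1,n+1}=Y'_{n+2,n+2},\qquad\gamma=0. \tag{6.4}$$

They hold at the origin. Let $(\dot\Delta,\dot s)$ lie in the kernel of their Jacobian there.

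Since $\operatorname{sgn}(H+\Delta)$ is traceless, the first group of equations says that its diagonal has zero derivative in direction $\dot\Delta$. By Theorem 2.2, $\dot\Delta$ commutes with $Y$, so $\dot\Delta$ is a multiple of $I$ by condition 2. The formula for $B$ and the next equation give $\dot s=0$.

Along the line $\Delta=tI$, $s=\lambda=0$, both sign matrices are constant. So $\gamma=\|w_+\|^2-\|w_-\|^2$ still holds, with $|H|$ replaced by $|H|+tY$ in the definition of $w_\pm$. Its derivative at $t=0$ is

$$-2w_+^*|H|^{-1}w_+-2w_-^*|H|^{-1}w_-<0.$$

Hence $\dot\Delta=0$, and the Jacobian is invertible.

The implicit function theorem now solves (6.4) for small $\lambda\ne0$, with $(\Delta,s)=O(\lambda)$. The trace of $Y'$ is an integer tending to zero, so it is zero. Together with (6.4), this shows that $Y'$ has zero diagonal.

Finally we check the remaining conditions. The nonzero entries of $Y$ persist by continuity, and $Y'_{n+1,n+2}\to1$. By (6.2) and the choice of $w$, the block $Y'_{[12]}$ has no zero entry. This proves the support claim and condition 2. Condition 3 holds because $\Pi'_\pm F'\to\binom{\Pi_\pm F}0$. For condition 4, (5.1) gives

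$$\det N'\to\det N\cdot\frac{\det E(0,0)}{\det S(0,0)}.$$

Here $\det S(0,0)=\tau^2-b(0)^2<0$. The entries of $E(0,0)$ are $\tau-f_a^*Nf_a=\mp\frac12g_+^*Ng_-$ for $a=1,2$, so $\det E(0,0)<0$. Thus $\det N'<0$ for small $\lambda$. □

## 7 Constructing a Dual Certificate with Slack

Let $p$ be a prime and $\Gamma=\mathbb F_p^2$. For $\kappa:\Gamma\to\mathbb C$, put $\hat\kappa(\xi)=\sum_x\kappa(x)e^{-2\pi i\xi\cdot x/p}$. Norms of functions use counting measure.

Given $h_1,\dots,h_k:\Gamma\to\mathbb C$ and $s\in\{-1,0,1\}^k$, define $\kappa_s$ by

$$\hat\kappa_s=\prod_{l:\,s_l=1}h_l\prod_{l:\,s_l=-1}\overline{h_l}.$$

Let $|s|$ be the number of nonzero coordinates of $s$. We need the following theorem, proved in Section 8.

**Theorem 7.1.** *There is an absolute $c_0>0$ such that, for every $k$ and every large prime $p$, there are $h_1,\dots,h_k$ with $|h_l|\le1$ and the following properties.*

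*(a) If $|s|=1$, then $\|\kappa_s\|_2^2\ge c_0$, and $\kappa_s$ agrees on its support with a linear combination $q_s$ of at most 16 characters.*

*(b) $\sum_{|s|\ge2}\|\kappa_s\|_4^4\le C3^kp^{-2}$.*

Set $\delta=\varepsilon/2$ and $k=\lceil(8/(c_0\delta))^2\rceil$. Identify $\{-1,0,1\}$ with $\mathbb Z_3$, and let $G=\Gamma\times\mathbb Z_3^k$ and $d=2|G|$. We regard convolution by a kernel $a:G\to\mathbb C$ as a real $d\times d$ matrix acting on $\mathbb C^G=\mathbb R^d$. Its *symbol* is

$$\sum_s\theta_1^{s_1}\cdots\theta_k^{s_k}\,\widehat{a(\cdot,s)}(\xi),$$

where each $\theta_l$ ranges over the cube roots of unity. Its singular values are the moduli of the values of the symbol, each taken twice. Matrices with kernels $a,a'$ have inner product $d\operatorname{Re}\sum a\overline{a'}$.

We use two classical Riesz products (see [18, Ch. 5] and [19]). Let $X$ have kernel $2^{-|s|}\kappa_s(x)$. Its symbol is

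$$\prod_l\big(1+\operatorname{Re}(\theta_lh_l)\big)\ge0,$$

so $\|X\|_*=\operatorname{Tr}X=d$. Split $X=I+X_1+X_2$ according to whether $|s|=0$, $|s|=1$ or $|s|\ge2$.

Let $K$ have kernel $\frac\delta2\operatorname{Im}(i^{|s|})(2\sqrt k)^{-|s|}\kappa_s(x)$. Its symbol is

$$\frac\delta2\operatorname{Im}\prod_l\Big(1+\frac i{\sqrt k}\operatorname{Re}(\theta_lh_l)\Big).$$

There are $2k$ vectors with $|s|=1$, so

$$\|K\|\le\frac\delta2\Big(1+\frac1k\Big)^{k/2}\le\delta,\qquad\langle K,X_1\rangle\ge d\cdot2k\cdot\frac{\delta c_0}{8\sqrt k}\ge2d. \tag{7.1}$$

Let $\Omega_1$ consist of the positions in those $2\times2$ blocks whose difference $(x,s)\in G$ has either $|s|\ge2$, or $|s|=1$ and $\kappa_s(x)\ne0$. It contains the support of $K$ and misses the diagonal.

Let $Q$ have kernel $q_s(x)/2$ for $|s|=1$ and zero otherwise. Then $Q=X_1$ on $\Omega_1$. The symbol of $Q$ vanishes unless $\xi\in\Lambda$, for some set $\Lambda$ of $32k$ frequencies. Let $VV^*$ be the projection with symbol $1_\Lambda(\xi)$, where $V$ has $r=64k3^k$ orthonormal columns. Then $Q=QVV^*$.

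**Theorem 7.2.** *Every contraction $K'$ supported on $\Omega_1$ with $K'V=KV$ has at least $d^2/(C9^k)$ nonzero entries.*

*Proof.* The support condition and $K'V=KV$ give

$$\langle K',X_1\rangle=\langle K',Q\rangle=\langle K,Q\rangle=\langle K,X_1\rangle\ge2d.$$

But $\langle K',X\rangle\le\|X\|_*=d$ and $\langle K',I\rangle=0$. Hence $|\langle K',X_2\rangle|\ge d$.

By Theorem 7.1(b), the fourth powers of the entries of $X_2$ sum to at most $dC3^kp^{-2}=2C9^k$. Also $\|K'\|_F\le\sqrt d$. If $K'$ has $\ell$ nonzero entries, Hölder's inequality gives

$$d\le\sqrt d\cdot\ell^{1/4}(2C9^k)^{1/4},$$

which is the claim. □

*Proof of Theorem 1.3.* For large $n$, the prime number theorem provides $p$ with $2d\le n\le3d$. Append zero rows to $K$ to make it $(n-d)\times d$, and define

$$\Phi=\begin{pmatrix}V\\KV\end{pmatrix},\qquad M=\Phi\Phi^*,\qquad Y=\begin{pmatrix}VV^*-K^*K&K^*\\K&0\end{pmatrix}.$$

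Since $\Phi^*\Phi\succeq I$, we have $UU^*\preceq\Phi\Phi^*$. Every diagonal entry of $VV^*$ equals $r/d$. Convolutions commute, so before padding $KVV^*K^*\preceq VV^*$. Therefore $\mu(U)\le n/d\le3$.

Let $v_j$ be the rows of $V$. For each row $i$ of the padded $K$, add to $\Omega_1$ positions $(i,j)$ whose vectors $v_j$ form a basis of

$$\mathbb R^r\big/\operatorname{span}\{v_j:(i,j)\in\Omega_1\}.$$

Call the result $\Omega_2$. Let $\Omega$ consist of the whole upper left block, $\Omega_2$ in the lower left block, and its transpose in the upper right block.

We first verify **B1**. The matrix $Y$ is symmetric, is supported on $\Omega$, and satisfies $Y\Phi=\Phi$. Thus $\mathcal P_TY=UU^*$. It is within $\delta+\delta^2\le\varepsilon$ of a matrix of rank $r$ in spectral norm, so at most $r$ of its singular values exceed $\varepsilon$. These are the ones belonging to $U$, and so $\|\mathcal P_{T^\perp}Y\|\le\varepsilon$.

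For **B0**, let $Z=\Phi A^*+B\Phi^*$ vanish on $\Omega$, and split $A,B$ into blocks like $\Phi$. From $VA_1^*+B_1V^*=0$ we get $A_1^*=SV^*$ and $B_1=-VS$ for some $S$. Replacing $A^*$ by $A^*-S\Phi^*$ and $B$ by $B+\Phi S$, we may assume $A_1=B_1=0$. The lower left block of $Z$ is then $B_2V^*$. Each row of $\Omega_2$ indexes a spanning set of the $v_j$, so $B_2=0$. Likewise $A_2=0$.

Next choose $r$ indices whose $v_j$ form a basis. The corresponding rows and columns of the upper left block determine that block in any completion of rank at most $r$. The block already has rank $r$. Each remaining row of the lower left block is therefore determined by $r$ entries of $\Omega_2$ indexing a basis, and likewise for columns. The rank constraint then determines the last block. This uses $r(2d-r)+2r(n-d)=r(2n-r)$ entries.

Finally, suppose that $\Omega'\subseteq\Omega$ recovers $M$, with certificate $Y'$. Then $Y'\Phi=\Phi$ and the lower right block of $Y'$ is zero. Its lower left block $K'$ is therefore a contraction with $K'V=KV$. By the independence built into $\Omega_2$, it vanishes at all the added positions. Theorem 7.2, applied to its first $d$ rows, gives $|\Omega'|\ge n^2/(C9^{k+1})$. □

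## 8 Proof of Theorem 7.1

The basic kernel is a discrete normal derivative along a curve. This idea comes from Schwartz's counterexample to spectral synthesis [18, Ch. 7].

*Proof.* First we construct one kernel. Put $\omega=2\pi/p$, and for $0\le z\le p/8$ let

$$f(z)=\frac1\omega\arcsin\Big(\frac{\cos\omega z}2\Big),\qquad w(z)=\Big(1-\frac{\cos^2\omega z}4\Big)^{1/2}.$$

On this interval $0\le f\le p/12$, and $w$ is monotone with $\sqrt3/2\le w\le1$. Moreover $-f''=3\omega\cos(\omega z)/(8w^3)$ lies between two positive constant multiples of $1/p$. Define

$$E=\{(z,t)\in\mathbb Z^2:0\le z\le p/8,\ |t-f(z)|\le2\},$$

viewed as a subset of $\Gamma$, and

$$P(z,t)=\frac1\omega\Big(\sin\omega t-\frac{\cos\omega z}2\Big),\qquad q=P\cdot(4-\cos^2\omega z-P^2).$$

The frequencies $(a,b)$ of $q$ satisfy $|a|+|b|\in\{1,3\}$, so there are at most 16.

Let $\phi(y)=y(4-y^2)$ on $[-2,2]$ and zero elsewhere. On $E$, Taylor's formula gives $P=w(z)(t-f(z))+O(1/p)$, and hence

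$$q(z,t)=w(z)^3\phi(t-f(z))+O(1/p). \tag{8.1}$$

Thus $q$ is bounded on $E$. For every $z$, some integer $t$ has $t-f(z)\in[\frac12,\frac32]$, so $\sum_Eq^2\ge p/C$.

The error in (8.1) contributes $O(1)$ to each Fourier coefficient of $q1_E$. By Poisson summation in $t$, the main term at frequency $p(\alpha,\beta)$ is

$$\sum_{y\in\beta+\mathbb Z}\hat\phi(y)\sum_zw(z)^3e^{-2\pi i(\alpha z+yf(z))},$$

where $\hat\phi$ is the Fourier transform on $\mathbb R$. The function $\phi$ is odd, continuous and compactly supported, and $\phi'$ has bounded variation. So $|\hat\phi(y)|\le C\min(|y|,y^{-2})$. For $y\ne0$, Theorem 2.3 and partial summation bound the inner sum by $C\sqrt p\,(|y|^{1/2}+|y|^{-1/2})$. The whole expression is therefore $O(\sqrt p)$.

Dividing $q1_E$ by $C\sqrt p$, we obtain a real function $\kappa$ with

$$|\hat\kappa|\le1,\qquad c_0\le\|\kappa\|_2^2\le1,\qquad\|\kappa\|_\infty\le Cp^{-1/2}. \tag{8.2}$$

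Now let $A_1,\dots,A_k$ be independent uniformly random affine bijections of $\Gamma$, and set $h_l=\hat\kappa\circ A_l$. On the kernel, this amounts to a linear change of variable and multiplication by a character. Conjugating $h_l$ reflects and conjugates the kernel. So (a) holds for every choice of the $A_l$.

For (b) we use the identity, valid for every function $g$ on $\Gamma$,

$$\|g\|_4^4=\mathbb E_{\xi,a,b}\ \hat g(\xi)\,\overline{\hat g(\xi+a)}\,\overline{\hat g(\xi+b)}\,\hat g(\xi+a+b).$$

Let $R(a,b)$ be the expectation over $A_1$ of this four-fold product when $\hat g=h_1$. It does not depend on $\xi$, and $|R|\le1$. By independence,

$$\mathbb E\|\kappa_s\|_4^4\le\mathbb E_{a,b}|R(a,b)|^2\qquad\text{whenever }|s|\ge2. \tag{8.3}$$

We split the pairs $(a,b)$ into three classes and show that each contributes $O(p^{-2})$.

*Pairs with $a=0$ or $b=0$.* These have proportion at most $2/p^2$.

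*Pairs with $b=\lambda a$, where $a\neq0$ and $\lambda\ne0$.* These have proportion at most $1/p$. Here $R$ averages the four-fold product for $\hat\kappa$ over all $\xi$ and all nonzero $a$. Including $a=0$ changes the average by $O(p^{-2})$. Hence

$$R(a,\lambda a)=\sum\kappa(x_1)\kappa(x_2)\kappa(x_3)\kappa(x_4)+O(p^{-2}),$$

where the sum is over points $x_j=(z_j,t_j)\in E$ satisfying

$$x_1+x_4=x_2+x_3,\qquad x_2-x_4=-\lambda(x_3-x_4).$$

Since $E$ lies in a box of side less than $p/4$, the first equation also holds over the integers. The lower bound on $-f''$ then gives

$$\frac{|z_2-z_4|\,|z_3-z_4|}{Cp}\le|f(z_1)-f(z_2)-f(z_3)+f(z_4)|\le8.$$

So $z_2$ or $z_3$ is within $C\sqrt p$ of $z_4$. Each of the pairs $(x_2,x_4)$ and $(x_3,x_4)$ determines the quadruple, and $E$ has at most five points for each $z$. The sum therefore has $O(p^{3/2})$ terms. By (8.2), $|R|^2=O(1/p)$, as required.

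*Linearly independent pairs.* These form one orbit of $GL_2(\mathbb F_p)$, so $R$ has a constant value $R_0$ on them. The average of $R$ over all pairs is $\|\kappa\|_4^4=O(1/p)$, and dependent pairs have proportion at most $2/p$. Thus $R_0=O(1/p)$.

The right side of (8.3) is therefore $O(p^{-2})$. Summing over $s$ shows that some choice of the $A_l$ satisfies (b). □

## 9 Discussion

Rejection can always reduce a rank-one sample to its degrees of freedom, but at rank two it may be unable to remove anything from a nearly complete sample. For even $n\ge6$, the value of $m(n,2)$ is now one of four consecutive integers. For odd $n\ge7$, padding our example with a zero row and column gives $m(n,2)\ge(n-1)(n-2)$. We do not know the exact value in either case.

Theorem 1.3 shows that a certificate with slack does not make a sample compressible. In particular, no way of drawing entries from that set $\Omega$ lets (1.1) succeed with $o(n^2)$ draws, even if the distribution depends on $M$.

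Our lower bounds concern specially chosen sets, not uniformly random ones. The rank in Theorem 1.3 is $\exp(O(\varepsilon^{-2}))$, and it is open whether one fixed rank works for all $\varepsilon$. We also obtain only injectivity of sampling on $T$. Whether a quadratic lower bound survives the near-isometry on $T$ used in [3, 6] remains open.

## A Proof of Theorem 3.1

(a) The matrix $M$ minimizes (1.1) exactly when some subgradient of the nuclear norm at $M$ is orthogonal to every matrix vanishing on $\Omega$. The subgradients are the contractions $Y$ with $\langle Y,M\rangle=\|M\|_*$, and the orthogonality says that $Y$ is supported on $\Omega$. For any minimizer $X$, we then have $\langle Y,X\rangle=\langle Y,M\rangle=\|M\|_*=\|X\|_*$.

(b) Write $X=\sum_a\sigma_au_av_a^*$ with $\sigma_a>0$. Since $u_a^*Yv_a\le1$, the hypothesis forces $u_a^*Yv_a=1$ for each $a$. Equality in the Cauchy–Schwarz inequality gives $Yv_a=u_a$ and $Y^*u_a=v_a$. Thus $Y^*X=V\Sigma V^*$.

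(c) The matrix $Y$ in **B1** is a certificate. Since $\varepsilon<1$, both $Y$ and $Y^*$ strictly shorten every vector outside the range of $U$. By (a) and (b), the row and column spaces of any minimizer $X$ lie in that range. So $X-M$ lies in $T$ and vanishes on $\Omega$, and **B0** gives $X=M$. □
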